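\documentclass[11pt]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\poly}{\operatorname{poly}}
\newcommand{\pDV}{\textsc{Distinct Vectors}}
\newcommand{\proofparagraph}[1]{\par\medskip\emph{#1}}

\title{A Short Proof of the Double-Exponential ETH Lower Bound\\ for the Distinct Vectors Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  The \pDV\ problem asks whether at most $k$ columns of a binary matrix~$A$ suffice to tell all its rows apart.
  Pilipczuk and Sorge [DMTCS] used the Sparsification Lemma to prove that a $2^{O(2^{ck})} \cdot \poly(|A|)$-time algorithm with a constant $c < 1/2$ would contradict the Exponential Time Hypothesis (ETH).
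  We give a shorter proof that covers every constant $c < 1$.
  It is a single reduction from arbitrary 3CNF formulas and relies on neither the Sparsification Lemma nor any other earlier result.
\end{abstract}

\noindent\textbf{Keywords:} feature selection, test cover, conditional lower bounds, parameterized complexity

\section{Introduction}

Throughout, $A$ is a binary matrix with $m$ rows and $n$ columns.
For a set $K$ of columns, $A[*,K]$ is the matrix that remains when all other columns are deleted.
This note concerns the following problem.

\begin{quote}
  \pDV\\
  \emph{Instance:} A matrix $A \in \{0,1\}^{m \times n}$ and a budget $k \in \mathbb{N}$.\\
  \emph{Question:} Does $(A,k)$ have a \emph{solution}, that is, a set $K$ of columns with $|K| \le k$ for which no two rows of $A[*,K]$ are equal?
\end{quote}

The problem is a basic form of feature selection and is also studied under the name \textsc{Test Cover}; see Froese et al.~\cite{FBNS16} for background.
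A matrix with a solution has at most $2^k$ rows and hence at most $2^{2^k}$ different columns.
Exhaustive search therefore decides the problem in $2^{O(k2^k)} \cdot \poly(n+m)$ time, which is $2^{O(2^{ck})} \cdot \poly(n+m)$ for every $c > 1$.

Pilipczuk and Sorge~\cite[Theorem~1]{PS20} showed that the Exponential Time Hypothesis (ETH) excludes the latter running time for $c = 1/2 - \epsilon$, for every $\epsilon > 0$.
Chakraborty et al.~\cite{CFMT24} later excluded $2^{2^{o(k)}} \cdot \poly(n+m)$ time for \textsc{Test Cover}, also under ETH.
Molter~\cite[Section~3]{Mol26} reached every $c < 1$ under the weaker assumption $\mathrm{FPT} \neq \mathrm{W[1]}$, by composing known reductions.
We give a direct proof of the ETH bound in this larger range, and thus in particular of the theorem of Pilipczuk and Sorge.

\begin{theorem}\label{thm:main}
  Let $c < 1$ be a constant.
  If \pDV\ can be decided in $2^{O(2^{ck})} \cdot \poly(n+m)$ time, then ETH fails.
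\end{theorem}

We use ETH in its plain form~\cite{IP01}, with no restriction on the number of clauses.

\begin{conjecture}[Exponential Time Hypothesis]\label{con:eth}
  For some $\delta > 0$, satisfiability of 3CNF formulas~$\phi$ with $r$ variables cannot be decided in $2^{\delta r} \cdot \poly(|\phi|)$ time.
\end{conjecture}

Two recent preprints report that this conjecture is false~\cite{Ope26,Ant26}.
We make no use of them.
If they are correct, then the interest of Theorem~\ref{thm:main} lies in the reduction behind it.
A closing remark shows that the same construction also rules out these running times under $\mathrm{FPT} \neq \mathrm{W[1]}$.

The simplification comes from changing where the clauses are verified.
In~\cite{PS20}, every clause has its own pair of rows.
Thus $2^k$ grows with the number of clauses, and the Sparsification Lemma~\cite{IPZ01} is invoked to make that number linear.
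We instead verify the clauses while listing the columns.
The rows then only compare values of variables, so the number of clauses has no effect on~$k$.
The same rows force the intended shape of a solution.
This removes the separate selection rows of~\cite{PS20} and the case analysis that they cause; no padding to powers of two is needed either.
Molter's derivation is brief, but as a proof of Theorem~\ref{thm:main} it rests on the theorem that ETH implies $\mathrm{FPT} \neq \mathrm{W[1]}$, on Lin's reduction from \textsc{Multicolored Clique} to \textsc{Set Cover}~\cite{Lin19}, and on a lemma that transfers running times.
The proof below passes through no clique problem and uses no parameterized complexity theory.

The individual devices are known, and our contribution is to combine them into one short, self-contained argument.
Bundles of variables with one column per assignment appear in~\cite{PS20}.
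Grouping constraints by the bundles that they touch is the split-and-list idea of Williams~\cite{Wil05}; see~\cite{LVW18} for triples of bundles.
Our consistency checks are a variant of the bitwise comparison in Lin's reduction~\cite{Lin19}; see also~\cite{KLM19}.
Expressing a covering problem with logarithmically many extra columns goes back to Moret and Shapiro~\cite{MS85}.
The form used here, with two rows per element, occurs in~\cite{PS20} and in~\cite{Mol26}, where it is credited to Froese.

Section~\ref{sec:proof} contains the whole proof.
Logarithms are binary, and $\poly$ stands for a polynomial of fixed degree.

\section{Proof of Theorem 1}\label{sec:proof}

We may assume that $0 < c < 1$.
Let $\phi$ be a 3CNF formula over a set $X$ of $r \geq 4$ variables.
After deleting repeated clauses, its size is polynomial in~$r$.
In $2^{o(r)}$ time, we will build an instance $(A,k)$ with $k \le (1+o(1)) \log r$ that has a solution exactly when $\phi$ is satisfiable.
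For this instance, $n + m \le 2^{o(r)}$ and $2^{ck} \le r^{c+o(1)} = o(r)$.
The assumed algorithm therefore decides satisfiability of~$\phi$ in $2^{o(r)}$ time, contrary to Conjecture~\ref{con:eth}.

\proofparagraph{Construction.}
Split $X$ as evenly as possible into $g = \lceil \log\log r \rceil$ \emph{bundles}.
A \emph{bag} is a union of three bundles, not necessarily different ones.
Let $t \le g^3$ be the number of bags.
An assignment $\alpha \colon Y \to \{0,1\}$ to a bag~$Y$ is \emph{admissible} if it satisfies every clause whose variables all lie in~$Y$.
The variables of each clause lie in some bag, so an assignment to $X$ satisfies $\phi$ if and only if its restriction to every bag is admissible.

A \emph{check} is an ordered triple $(x,Y,Z)$ in which $Y$ and $Z$ are bags, possibly equal, and $x \in Y \cap Z$.
An admissible assignment $\alpha$ \emph{covers} this check if
\[
  \text{$\alpha$ has domain $Y$ and $\alpha(x) = 1$,}
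  \qquad\text{or}\qquad
  \text{$\alpha$ has domain $Z$ and $\alpha(x) = 0$.}
\]
Let $s \le rt^2$ be the number of checks and let $\ell = \lceil \log s \rceil$.
Let $S$ be the binary matrix with a row for each check, a column for each admissible assignment, and a one exactly where the assignment covers the check.
Let $N$ be the $s \times \ell$ matrix whose rows are the numbers $0, \ldots, s-1$ written in binary.
Put
\[
  A = \begin{pmatrix} N & S \\ N & 0 \end{pmatrix}
  \qquad\text{and}\qquad
  k = \ell + t.
\]

There are at most $t \cdot 2^{3\lceil r/g \rceil} = 2^{o(r)}$ assignments to bags, so $A$ can be written down in $2^{o(r)}$ time.
Since $t = o(\log r)$, we also have $k \le \log r + 2\log t + 1 + t = (1+o(1)) \log r$.

\proofparagraph{Correctness.}
The lower $s$ rows of $A$ differ only in the columns of~$N$, and $2^{\ell-1} < s$.
Hence every solution contains all $\ell$ columns of~$N$.
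These columns separate all pairs of rows except the two rows of each check, and those two differ exactly in the columns that cover the check.
Thus $(A,k)$ has a solution if and only if at most $t$ admissible assignments together cover all checks.

Every bag $Y$ has a check $(x,Y,Y)$, which only assignments with domain~$Y$ can cover.
A cover of size at most $t$ must therefore consist of one admissible assignment $\alpha_Y$ for each bag~$Y$.
A family of this form misses a check $(x,Y,Z)$ exactly when $\alpha_Y(x) = 0$ and $\alpha_Z(x) = 1$.
So it covers all checks if and only if its members agree on their common variables, that is, if and only if they are the restrictions of one assignment to~$X$.
Consequently, $(A,k)$ has a solution if and only if some assignment to $X$ is admissible on every bag, which means that $\phi$ is satisfiable.
This proves Theorem~\ref{thm:main}.\qed

\proofparagraph{Remark.}
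The correctness argument applies to any nonempty bags that cover $X$ and to any notion of admissibility.
It therefore also recovers Molter's conclusion that an algorithm as in Theorem~\ref{thm:main} implies $\mathrm{FPT} = \mathrm{W[1]}$.
To test a graph with $\nu \geq 2$ vertices for a clique of size $h \geq 2$, give the vertices distinct names of $\lceil \log \nu \rceil$ bits and take $h$ bundles of that many variables.
Let the bags be the $t = \binom{h}{2}$ unions of two different bundles, and call an assignment to a bag admissible if its two bundles name adjacent vertices.
In time polynomial in $\nu + h$ we obtain an instance $(A,k)$ that has a solution exactly when the clique exists.
It satisfies $2^k \le 2^{t+1} t^2 h \lceil \log \nu \rceil$.
For a computable function~$f$, the exponent $O(2^{ck})$ is thus at most $f(h)^{1-c} (\log \nu)^c \le f(h) + \log \nu$.
Hence \textsc{Clique} is decided in $2^{f(h)} \cdot \poly(\nu + h)$ time.

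\begin{thebibliography}{CFMT24}

\bibitem[Ant26]{Ant26}
Anthropic.
A $2^{o(n)}$ time algorithm for 3-SAT.
Preprint, Hexagon:2610.00577, October 2026.

\bibitem[CFMT24]{CFMT24}
D.~Chakraborty, F.~Foucaud, D.~Majumdar, and P.~Tale.
Tight (double) exponential bounds for identification problems: Locating-Dominating Set and Test Cover.
In \emph{Proc.\ ISAAC}, 2024. arXiv:2402.08346.

\bibitem[FBNS16]{FBNS16}
V.~Froese, R.~van Bevern, R.~Niedermeier, and M.~Sorge.
Exploiting hidden structure in selecting dimensions that distinguish vectors.
\emph{J.\ Comput.\ Syst.\ Sci.} 82(3):521--535, 2016.

\bibitem[IP01]{IP01}
R.~Impagliazzo and R.~Paturi.
On the complexity of $k$-SAT.
\emph{J.\ Comput.\ Syst.\ Sci.} 62(2):367--375, 2001.

\bibitem[IPZ01]{IPZ01}
R.~Impagliazzo, R.~Paturi, and F.~Zane.
Which problems have strongly exponential complexity?
\emph{J.\ Comput.\ Syst.\ Sci.} 63(4):512--530, 2001.

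\bibitem[KLM19]{KLM19}
Karthik C.~S., B.~Laekhanukit, and P.~Manurangsi.
On the parameterized complexity of approximating dominating set.
\emph{J.\ ACM} 66(5), 2019.

\bibitem[Lin19]{Lin19}
B.~Lin.
A simple gap-producing reduction for the parameterized Set Cover problem.
In \emph{Proc.\ ICALP}, 2019. arXiv:1902.03702.

\bibitem[LVW18]{LVW18}
A.~Lincoln, V.~Vassilevska Williams, and R.~Williams.
Tight hardness for shortest cycles and paths in sparse graphs.
In \emph{Proc.\ SODA}, 2018.

\bibitem[Mol26]{Mol26}
H.~Molter.
Running-time lower bounds under $\mathrm{FPT} \neq \mathrm{W[1]}$.
Preprint, arXiv:2611.26080, 2026.

\bibitem[MS85]{MS85}
B.~M.~E. Moret and H.~D. Shapiro.
On minimizing a set of tests.
\emph{SIAM J.\ Sci.\ Stat.\ Comput.} 6(4):983--1003, 1985.

\bibitem[Ope26]{Ope26}
OpenAI.
The Exponential Time Hypothesis is false.
Preprint, \url{https://github.com/openai/math}, October 2026.

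\bibitem[PS20]{PS20}
M.~Pilipczuk and M.~Sorge.
A double-exponential lower bound for the Distinct Vectors problem.
\emph{Discrete Math.\ Theor.\ Comput.\ Sci.} 22(4), article~7, 2020. arXiv:2002.01293.

\bibitem[Wil05]{Wil05}
R.~Williams.
A new algorithm for optimal 2-constraint satisfaction and its implications.
\emph{Theor.\ Comput.\ Sci.} 348(2--3):357--365, 2005.

\end{thebibliography}

\end{document}
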